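\documentclass[11pt, oneside]{amsart}

\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\Imag}{Im}
\DeclareMathOperator{\dist}{dist}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\numberwithin{equation}{section}

\begin{document}

\title[The cost of nested poles]{The cost of nested poles in rational Krylov methods for Stieltjes matrix functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how fast the worst-case error of a rational Krylov approximation to $f(A)\vec b$ can decay when the poles are the first $m$ terms of one fixed sequence.
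For $f(z)=z^{-\alpha}$, $0<\alpha<1$, and Hermitian matrices with spectrum in $[1,\infty)$, the best rate that a sequence of complex poles can sustain is $\exp(-(2\pi+o(1))\sqrt{\alpha m/S_*})$, where $S_*=\sum_{k\in\Z}2^{k+1/2}(1+2^{k+1/2})^{-2}$. An explicit sequence of negative poles attains it.
We also consider fields of values in a compact convex subset of the open right half-plane that is symmetric about the real axis. Here the classical convergence exponents with prescribed and with free poles are $\tau$ and $2\tau$. For every Cauchy--Stieltjes function satisfying a Szeg\H{o} condition, no sequence of real poles and conjugate pairs sustains an exponent above $\tau\log 4$.
For $z^{-1/2}$ this bound holds with arbitrary complex poles. For this function, on every such set, it is sharp for the expected cost of randomized sequences, and some deterministic sequence has an exponent larger than $\tau$.
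\end{abstract}

\maketitle

\section{Introduction}

Rational Krylov methods approximate $f(A)\vec b$ at the price of one shifted linear system per pole \cite{Guettel13}. They are usually run until an error bound or estimate falls below a tolerance. The number of iterations is then unknown at the start, so the poles have to be \emph{nested}: iteration $m$ uses the first $m$ terms of a single sequence. Bounds suitable for this purpose were derived by Simunec \cite{Simunec23}, who extended the analysis of the Lanczos method in \cite{CGMM22}. He writes the error as an integral of errors of shifted linear systems, and then bounds the norm of the integrand.

Cancellation in this integral can double the speed of convergence. For a Cauchy--Stieltjes function and a spectrum in $[1,\kappa]$, poles that make all the shifted errors small give the rate $e^{-\tau m}$, with $\tau\approx\pi^2/\log(16\kappa)$ \cite{BR09,MR21}. This rate is also reached by nested Leja--Bagby and equidistributed sequences \cite{Bagby69,DKZ09,MR21}. Poles that are tuned to $f$ and to $m$ give $e^{-2\tau m}$ \cite{Gonchar78,BBL22}, a gain that is very sensitive to their position \cite{Factor2}. Similarly, for $z^{-\alpha}$ on $[1,\infty)$, which is the relevant set for mesh-independent bounds in fractional diffusion, the error with free poles is of order $e^{-2\pi\sqrt{\alpha m}}$ \cite{Stahl03}.

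Here we ask how much of the cancellation a nested sequence can retain. Let $N(L)$ be the number of poles needed for a worst-case error $e^{-L}$. On compact convex sets as described in Section~\ref{sec:defs}, we prove that
\begin{equation}\label{eq:intro}
\int_\lambda^{2\lambda}\frac{N(L)}{L^2}\de L\ \ge\ \frac1{2\tau}-O(\lambda^{-1/2}).
\end{equation}
This holds for every Cauchy--Stieltjes function satisfying a Szeg\H{o} condition if the nonreal poles come in conjugate pairs, and for $z^{-1/2}$ with arbitrary poles. It limits the exponent to $\tau\log4\approx1.386\,\tau$. For $z^{-1/2}$ the constant in \eqref{eq:intro} is attained on each of these sets, and the exponent $\tau$ can always be exceeded. A local version of \eqref{eq:intro} then lets us solve the problem for $z^{-\alpha}$, $0<\alpha<1$, on $[1,\infty)$, with arbitrary complex poles. In that setting, the best nested sequence needs asymptotically
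\begin{equation}\label{eq:Sstar}
S_*=\sum_{k\in\Z}\frac{2^{k+1/2}}{(1+2^{k+1/2})^2}=1.44269504\ldots
\end{equation}
times as many poles as best rational approximation.

We do not know of an earlier lower bound that separates nested from free poles for these functions. The constants $\log2$ and $\log4$ occur in the theorem of de Bruijn and Erd\H{o}s on the gaps of a sequence on a circle \cite{dBE49}, which guided our work, and restrictions on extensible equal-weight quadrature are studied in \cite{Owen16}. Estimating differences of approximants by the maximum principle is a classical device \cite{Walsh}; we combine it with a weighted form of Nevanlinna's proximity function. Our constructions start from the mapped trapezoidal rule of \cite{HHT08} and from tapered pole distributions \cite{TNW21,HHT23}. Doubling from a random starting value is a standard idea in online algorithms \cite{CK06}.

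Section~\ref{sec:aux} collects two auxiliary results. We prove \eqref{eq:intro} in Section~\ref{sec:lower} and construct pole sequences for $z^{-1/2}$ in Section~\ref{sec:sqrt}. Section~\ref{sec:half} treats fractional powers on the half-line, and Section~\ref{sec:concl} lists what remains open.

\subsection{Basic definitions}\label{sec:defs}

A Cauchy--Stieltjes function has the form
\[
f(z)=\int_0^\infty\frac{\mathrm d\mu(u)}{z+u},\qquad \mu\ge0,\quad \int_0^\infty\frac{\mathrm d\mu(u)}{1+u}<\infty .
\]
It satisfies the \emph{Szeg\H{o} condition} if the density $\mu'$ of the absolutely continuous part of $\mu$ obeys
\begin{equation}\label{eq:szego}
\int_0^\infty\frac{\log^+(1/\mu'(u))}{\sqrt u\,(1+u)}\de u<\infty,
\end{equation}
where $\log^+=\max(\log,0)$. Examples are $z^{-\alpha}$, with $\mu'(u)=\pi^{-1}\sin(\pi\alpha)u^{-\alpha}$, and $\log(z)/(z-1)$, with $\mu'(u)=1/(1+u)$. The latter becomes $\log(1+z)/z$ after a shift.

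In Sections~\ref{sec:lower} and~\ref{sec:sqrt}, $E$ is a compact convex subset of the open right half-plane, symmetric about $\R$ and not a single point. The number $\tau$ is defined by requiring that $\C\setminus(E\cup(-\infty,0])$ be conformally equivalent to $\{1<|\zeta|<e^\tau\}$. In Section~\ref{sec:half} we take $E=[1,\infty)$.

A \emph{pole sequence} is any sequence $\{\xi_j\}_{j\ge1}$ in $\overline\C\setminus E$, with repetitions allowed. We call it \emph{paired} if it consists of real or infinite poles and of consecutive conjugate pairs. Let $q_m$ be the product of the factors $z-\xi_j$ with $j\le m$ and $\xi_j\ne\infty$, and set
\[
\eps_m=\min_{\deg p\le m}\ \sup_{z\in E}\Big|f(z)-\frac{p(z)}{q_m(z)}\Big|,
\qquad N(L)=\inf\{m:\eps_m\le e^{-L}\}.
\]
Let $V_m$ be an orthonormal basis of the space $\{p(A)q_m(A)^{-1}\vec b:\deg p\le m\}$. The rational Krylov approximation with $m$ poles is $\vec f_m=V_mf(V_m^*AV_m)V_m^*\vec b$. Its worst-case error satisfies
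\begin{equation}\label{eq:matrix}
\eps_m\le\sup_{A,\vec b}\|f(A)\vec b-\vec f_m\|_2\le2(1+\sqrt2)\,\eps_m,
\end{equation}
where $\|\vec b\|_2=1$ and $A$ ranges over the complex matrices with field of values in $E$.

The upper bound in \eqref{eq:matrix} is the usual near-optimality property \cite{BR09,Guettel13}, with the constant of \cite{CP17}. For the lower bound, first let $E$ be compact. By \cite{RS61}, the best error function is orthogonal to all $p/q_m$ with respect to a probability measure on finitely many of its extremal points. Take these points as the entries of a diagonal matrix $A$, and the square roots of the weights as the entries of $\vec b$. Then every vector in the Krylov space has error at least $\eps_m$. The case $E=[1,\infty)$ follows by exhausting $E$ with compact intervals, since the space of approximants has finite dimension. From now on we work with $\eps_m$ and $N(L)$.

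\section{Two auxiliary results}\label{sec:aux}

Both lower bounds follow a quantity $J_k(t)/t$ along a sequence of approximants. The quantity almost increases with $t$, and it drops by a controlled amount when poles are added. The next lemma adds up these changes.

\begin{lemma}\label{lem:sum}
Let $\lambda>0$, $\eta\ge0$, $K\ge2$ and $t_k=2^{k/K}$. Let $M\ge0$ be a nondecreasing function, with $M_k=M(\lambda t_k)$ finite for $k\le K$. Suppose that $J_1,\dots,J_K:(1,2]\to\R$ satisfy
\begin{enumerate}
\item[(a)] $\lambda-M_k-\eta\le J_k(t)/t\le J_k(t')/t'+\eta$ for $1<t\le t'\le2$;
\item[(b)] $J_k(t_k)\le J_{k+1}(t_k)+(2-t_k)(M_{k+1}-M_k)+\eta$ for $k<K$;
\item[(c)] $J_K(2)\le\eta$.
\end{enumerate}
Then
\[
\int_{\lambda t_1}^{2\lambda t_1}\frac{M(\ell)}{\ell^2}\de\ell\ge\frac1{2t_1}\Big(1-\frac{2K\eta}\lambda\Big).
\]
\end{lemma}
\begin{proof}
By (b) and (a),
\[
\frac{J_k(t_k)}{t_k}\le\frac{J_{k+1}(t_{k+1})}{t_{k+1}}+\Big(\frac2{t_k}-1\Big)(M_{k+1}-M_k)+2\eta .
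\]
Add these inequalities, using (a) for $k=1$ and (c) for $k=K$. Summation by parts gives
\[
\lambda-2K\eta\le2\sum_{k=1}^KM_k\Big(\frac1{t_{k-1}}-\frac1{t_k}\Big)
=2\lambda t_1\sum_{k=1}^K\int_{\lambda t_k}^{\lambda t_{k+1}}\frac{M_k}{\ell^2}\de\ell ,
\]
and $M_k\le M(\ell)$ in the $k$th integral.
\end{proof}

For the upper bounds we use the error formula of a mapped trapezoidal rule, see \cite{TW14}. Let $H$ and $\phi$ be holomorphic on the rectangle $x_1\le\Real s\le x_2$, $|\Imag s|\le y_0$. Assume that $\Imag\phi(s)$ has the sign of $\Imag s$, that $\phi'>0$ on $[x_1,x_2]$, and that $\phi(x_1),\phi(x_2)\notin\Z$. The residue theorem gives
\begin{equation}\label{eq:trap}
\sum_{\phi(s)\in\Z}\frac{H(s)}{\phi'(s)}-\int_{x_1}^{x_2}H(s)\de s
=\sum_\pm\int_{\gamma_\pm}\frac{H(s)}{e^{\mp2\pi i\phi(s)}-1}\de s,
\end{equation}
where $\gamma_+$ and $\gamma_-$ run from $x_1$ to $x_2$ along the upper and lower halves of the boundary. On these paths, with an absolute constant $C$,
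\begin{equation}\label{eq:kernel}
|e^{\mp2\pi i\phi}-1|^{-1}\le Ce^{-2\pi|\Imag\phi|}
\quad\text{if }|\Imag\phi|\ge1\text{ or }\dist(\Real\phi,\Z)\ge\tfrac18 .
\end{equation}

\section{A lower bound for Cauchy--Stieltjes functions}\label{sec:lower}

In this section $C$ denotes constants that depend only on $f$ and $E$.

\subsection{Background: transplantation to an annulus}

Write $z=w^2$. The domain $\overline\C\setminus(\sqrt E\cup-\sqrt E)$ is doubly connected, and it is invariant under $w\mapsto-\overline w$ and $w\mapsto-w$. It is therefore the image of the annulus $\mathbb A=\{e^{-\tau}<|\zeta|<e^\tau\}$ under a conformal map $w(\zeta)$ such that
\[
w(1/\zeta)=-w(\zeta),\qquad w(1)=0,\qquad w(-1)=\infty .
\]
The unit circle is mapped to the extended imaginary axis, and $\Real w>0$ for $|\zeta|>1$. The map extends continuously to $\partial\mathbb A$. We regard functions of $z$ or $w$ as functions of $\zeta$. We put $t=1+\tau^{-1}\log|\zeta|\in[0,2]$, and write $\langle\cdot\rangle_t$ for the mean over the circle with parameter $t$.

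For $\xi\notin E$, let $b_\xi$ map $\overline\C\setminus E$ conformally onto the unit disk, with $b_\xi(\xi)=0$. On $\mathbb A$ it has two zeros, counted with multiplicity, and it is unimodular on $\partial\mathbb A$ and invariant under $\zeta\mapsto1/\zeta$. Jensen's formula gives
\begin{equation}\label{eq:green}
\langle-\log|b_\xi|\rangle_t\le\tau\min(t,2-t),\qquad\text{with equality for $t$ near $0$.}
\end{equation}

Given an approximant $r=p/q_m$, define
\[
P(w)=wf(w^2),\qquad R(w)=wr(w^2),\qquad B=b_\infty\prod_{j=1}^mb_{\xi_j}.
\]
Then $R$ is odd and $BR$ is holomorphic in $\mathbb A$. Since
\[
P(w)=\frac12\int_0^\infty\Big(\frac1{w+i\sqrt u}+\frac1{w-i\sqrt u}\Big)\de\mu(u),
\]
the function $\Real P$ is positive in the right half-plane. Its boundary value at $\pm i\sqrt u$ is $\pi\sqrt u\,\mu'(u)$ for almost every $u$.

\subsection{Means of the error}

For $\lambda>0$ and $1<t\le2$ we measure the error of $r$ by
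\begin{equation}\label{eq:J}
J(t)=\big\langle\log^+\big(e^{\lambda t}|B(P-R)|\big)\big\rangle_t .
\end{equation}
For $f(z)=z^{-1/2}$ we have $P\equiv1$, so $B(P-R)$ extends to all of $\mathbb A$ and $J$ extends to a convex function on $[0,2]$. A general $P$ has no such continuation, but a factorization provides a substitute.

\begin{lemma}\label{lem:convex}
Let $\sup_E|\sqrt z\,(f-r)|\le1/2$. Assume either that $f(z)=z^{-1/2}$, or that $f$ satisfies \eqref{eq:szego} and $r$ is real on $\R$. Then
\[
\lambda-\tau m-C\le J(t)/t\le J(t')/t'+C,\qquad1<t\le t'\le2 .
\]
\end{lemma}
\begin{proof}
Suppose that $\Phi$ is holomorphic for $0<t<t_*$, where $t_*>1$, that $|\Phi|$ is continuous up to $t=0$, and that
\begin{equation}\label{eq:Phi}
\langle\log^+|\Phi|\rangle_0\le C,\qquad\langle\log|\Phi|\rangle_1\ge-\tau m-C .
\end{equation}
Since $t$ is a harmonic function of $\zeta$, the function $\log^+(e^{\lambda t}|\Phi|)$ is subharmonic. Its mean $\widetilde J(t)$ is thus convex, with $\widetilde J(0)\le C$ and $\widetilde J(1)\ge\lambda-\tau m-C$. Convexity gives $\widetilde J(t)/t\le\widetilde J(t')/t'+C$ for $1\le t\le t'<t_*$. Hence $\widetilde J$ satisfies both claimed inequalities on this range. It remains to construct a suitable $\Phi$.

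If $f(z)=z^{-1/2}$, take $\Phi=B(1-R)$. As $R$ is odd, $|R+1|\le1/2$ on the inner boundary circle, which gives the first bound in \eqref{eq:Phi}. Near that circle $1-R$ has a holomorphic logarithm, so $\langle\log|1-R|\rangle_t$ equals a constant $c_0\ge0$. By \eqref{eq:green}, the convex function $\langle\log|\Phi|\rangle_t$ equals $c_0-\tau(m+1)t$ near $t=0$. This gives the second bound, and $\widetilde J=J$.

In the other case, let $P_\delta(\zeta)=P(w((1+\delta)\zeta))$ for a small $\delta>0$. On the unit circle $R$ is purely imaginary or infinite. Therefore
\[
\psi=\log\frac{P_\delta-R}{1-R}
\]
is holomorphic near this circle, and on it $|\Imag\psi|<\pi$. From $|1-R|\ge1$ and $|P_\delta-R|\ge\Real P_\delta$ we also get
\[
|\Real\psi|\le\log(2+|P_\delta|)+\log^+(1/\Real P_\delta).
\]
In the right half-plane, $\log(2+|P|)$ has the harmonic majorant $\log(\sqrt2\,|2+P|)$. By Jensen's inequality, $\log^+(1/\Real P)$ is majorized by the Poisson integral of its boundary values, which converges by \eqref{eq:szego}. The circular means of a harmonic function on $1<t<2$ are affine in $t$, and hence bounded. Thus $\langle|\Real\psi|\rangle_1\le C$, uniformly in $r$ and $\delta$.

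Split the Laurent series of $\psi$ as $\psi_++\psi_-$. Here $\psi_+$ contains the positive powers, $\psi_-$ contains the negative powers, and each has half of the constant term. On the unit circle $\Real(\psi_--\psi_+)$ is the conjugate function of $\Imag\psi$, so its mean square is at most $\pi^2$. It follows that $\langle|\Real\psi_\pm|\rangle_1\le C$. By subharmonicity, the same bound holds for $\psi_+$ on smaller circles and for $\psi_-$ on larger circles. Define
\[
\Phi=\begin{cases}B(1-R)e^{\psi_+},&e^{-\tau}<|\zeta|\le1,\\[2pt]
B(P_\delta-R)e^{-\psi_-},&1\le|\zeta|<e^\tau/(1+\delta).\end{cases}
\]
The two expressions agree on the unit circle, so $\Phi$ is holomorphic. It satisfies \eqref{eq:Phi}, because $|R|\le C$ for $t=0$ and $|1-R|\ge1$ for $t=1$. For $t>1$, the function $\widetilde J$ differs by at most $C$ from \eqref{eq:J} with $P_\delta$ in place of $P$. Letting $\delta\to0$ proves the claim for $t'<2$.

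In both cases the claim extends to $t'=2$ by continuity.
\end{proof}

\subsection{The lower bound}

Nestedness enters through the difference of two approximants, which has no poles beyond those available to the later one.

\begin{theorem}\label{thm:lower}
Let $f$ be a Cauchy--Stieltjes function satisfying \eqref{eq:szego} and let the pole sequence be paired, or let $f(z)=z^{-1/2}$ and let the pole sequence be arbitrary. There are $C$ and $L_0$, depending only on $f$ and $E$, such that
\begin{equation}\label{eq:window}
\int_\Lambda^{2\Lambda}\frac{N(L)}{L^2}\de L\ge\frac1{2\tau}-\frac C{\sqrt\Lambda}\qquad\text{for all }\Lambda\ge L_0 .
\end{equation}
In particular, $\liminf_{m\to\infty}m^{-1}\log(1/\eps_m)\le\tau\log4$.
\end{theorem}
\begin{proof}
Put $K=\lceil\sqrt\Lambda\rceil$, $t_k=2^{k/K}$ and $\lambda=\Lambda/t_1$. We may assume that $N(2\lambda)<\infty$, since otherwise the integral is infinite.

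In the paired case, let $\widehat N(L)\le N(L)+1$ be the first index $m\ge N(L)$ for which $q_m$ is real. For such an index, symmetrization gives a real best approximant. In the other case, let $\widehat N=N$. Let $r_k$ be a best approximant with $\widehat N(\lambda t_k)$ poles, real in the paired case, and define $R_k$, $B_k$ and $J_k$ accordingly.

We check the hypotheses of Lemma~\ref{lem:sum} with $M=\tau\widehat N$ and $\eta=C$. Condition (a) is Lemma~\ref{lem:convex}. Condition (c) holds because $|f-r_K|\le e^{-2\lambda}$ on $E$. For (b), note that $B_{k+1}(R_{k+1}-R_k)$ is holomorphic in $\mathbb A$. It is bounded by $Ce^{-\lambda t_k}$ on $\partial\mathbb A$, and hence in $\mathbb A$. On the circle $t=t_k$ we obtain
\[
\log^+\big(e^{\lambda t}|B_k(P-R_k)|\big)\le\log^+\big(e^{\lambda t}|B_{k+1}(P-R_{k+1})|\big)+\log\Big|\frac{B_k}{B_{k+1}}\Big|+C .
\]
Taking means and using \eqref{eq:green} gives (b). Lemma~\ref{lem:sum} now yields \eqref{eq:window}.

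Finally, if $\eps_m\le e^{-cm}$ for large $m$, then $N(L)\le L/c+1$ for large $L$. Inequality \eqref{eq:window} then forces $(\log2)/c\ge1/(2\tau)$.
\end{proof}

\begin{remark}
The bound $N(L)\ge(1-o(1))L/(2\tau)$ for free poles only gives $(\log2)/(2\tau)$ in \eqref{eq:window}. The larger constant ties different iterations together. For example, suppose that $N(2\Lambda)\sim\Lambda/\tau$ along some sequence of values of $\Lambda$, so that the poles are as good as free poles at these tolerances. Then \eqref{eq:window} and monotonicity give $N(a\Lambda)\sim N(2\Lambda)$ for every $a\in(1,2)$. Thus almost half of the correct digits are gained in a vanishing fraction of the iterations.
\end{remark}

\section{Pole sequences for the inverse square root}\label{sec:sqrt}

Let $f(z)=z^{-1/2}$. In the formula $z^{-1/2}=\pi^{-1}\int_\R(z+y^2)^{-1}\de y$ we substitute $iy=w(e^{i\theta})$, in the spirit of \cite{HHT08}. Up to a sign fixed by the orientation,
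\begin{equation}\label{eq:hht}
z^{-1/2}=\int_{-\pi}^\pi H_z(\theta)\de\theta,\qquad H_z(\theta)=\pm\frac1\pi\,\frac{e^{i\theta}w'(e^{i\theta})}{z-w(e^{i\theta})^2}.
\end{equation}
The function $H_z$ is even and $2\pi$-periodic. For each $\tau'<\tau$ it is holomorphic and bounded on $|\Imag\theta|\le\tau'$, uniformly in $z\in E$. A quadrature node $\theta\in[0,\pi)$ contributes the pole $w(e^{i\theta})^2\in(-\infty,0]$. The node $\pi$ contributes a constant, and so costs no pole.

\subsection{Doubling}

The trapezoidal rule with $2n$ nodes on a period uses the $n$ poles
\[
Z_n=\{w(e^{i\pi j/n})^2:0\le j<n\}.
\]
For every $\tau'<\tau$ its error is at most $e^{-2\tau'n}$ when $n$ is large \cite{TW14}. Since $Z_n\subset Z_{2n}$, each $n_0\ge1$ gives a \emph{doubling sequence}, which lists $Z_{n_0}$, then the new points of $Z_{2n_0}$, and so on.

\begin{theorem}\label{thm:sharp}
Let $f(z)=z^{-1/2}$. For every doubling sequence the integral in \eqref{eq:window} tends to $1/(2\tau)$. Moreover,
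\[
\inf\ \limsup_{L\to\infty}\frac{\mathbb E\,N(L)}L=\frac1{\tau\log4},
\]
where the infimum is over all probability distributions on pole sequences in $\overline\C\setminus E$.
\end{theorem}
\begin{proof}
For large $L$, the number $N(L)$ is at most the smallest $n=n_02^k$ with $2\tau'n\ge L$. This step function doubles when $L$ doubles. Its integral against $L^{-2}$ over any interval $[\Lambda,2\Lambda]$ is therefore $\int_{\tau'n}^{2\tau'n}nL^{-2}\de L=1/(2\tau')$. Letting $\tau'\to\tau$ and using Theorem~\ref{thm:lower} proves the first claim.

The constants in \eqref{eq:window} do not depend on the poles, so taking expectations shows that the infimum is at least $1/(\tau\log4)$. Conversely, fix an integer $\nu\ge1$ and take $n_0=\lceil\nu2^U\rceil$ with $U$ uniform on $[0,1)$. For large $L$, the smallest number $\nu2^{U+k}\ge L/(2\tau')$ equals $2^{U'}L/(2\tau')$, where $U'$ is again uniform on $[0,1)$. Since $\mathbb E\,2^{U'}=1/\log2$, we get $\mathbb E\,N(L)\le(1+1/\nu)L/(\tau'\log4)$. Now let $\tau'\to\tau$ and $\nu\to\infty$.
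\end{proof}

\subsection{A deterministic sequence}

Just before a doubling is completed, the estimate above only gives the exponent $\tau$. A slight distortion of the grid improves on this at all late iterations. Let $\varphi(\theta)=\theta-\beta\sin\theta$ with a small $\beta>0$, and let
\[
\Theta_n=\{\theta\in[0,\pi):n\varphi(\theta)\in\pi\Z\}.
\]
We list the sets $\Theta_1$, $\Theta_2\setminus\Theta_1$, $\Theta_4\setminus\Theta_2,\dots$, each in increasing order, and take the poles $w(e^{i\theta})^2$.

\begin{theorem}\label{thm:det}
Let $f(z)=z^{-1/2}$. If $\beta>0$ is small enough in terms of $E$, there are $\gamma>0$ and $C$ such that these poles give $\eps_m\le Ce^{-(\tau+\gamma)m}$ for all $m$.
\end{theorem}
\begin{proof}
Let $\tau'\in[\tau/2,\tau)$. The numbers $a$, $c$, $x_0$ and $\beta$ below are chosen independently of $\tau'$. Let $n$ be a large power of $2$, let $n\le m<2n$, and let $p=2n-m$ be the number of points of $\Theta_{2n}$ not yet used.

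Consider the even $2\pi$-periodic functions $H$ that are holomorphic with $|H|\le1$ on $|\Imag\theta|\le\tau'$, and that vanish at $\pi$ and at the first $m$ nodes. By the Hahn--Banach theorem, some quadrature rule on these nodes has error norm $\sup_H|\int_{-\pi}^\pi H|$. Applying it to \eqref{eq:hht} gives $\eps_m\le C(\tau')\sup_H|\int_{-\pi}^\pi H|$. It suffices to prove that
\begin{equation}\label{eq:goal}
\Big|\int_{-\pi}^\pi H\Big|\le Ce^{-\tau'm-c\beta n}
\end{equation}
with $c>0$, since $n>m/2$ and we may then take $\tau-\tau'<c\beta/4$.

We use \eqref{eq:trap} with $\phi=n\varphi/\pi$ or $\phi=2n\varphi/\pi$, always on intervals where the sum vanishes. Note that $\Imag\varphi(x+iy)=y-\beta\cos x\sinh y$. With the first phase on a full period, the vertical sides cancel and we get the bound $C\exp(-2n\tau'+2n\beta\sinh\tau')$. This proves \eqref{eq:goal} if $p\ge a\beta n$, where $a=(2+4\sinh\tau)/\tau$.

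Now let $p<a\beta n$, so that the unused nodes are within $O(\beta)$ of $\pi$. For $0\le y\le\tau'$, the Green function of the periodic strip with poles at $\pm\vartheta$ is
\[
g(x+iy,\vartheta)=\tau'-y+2\sum_{k\ge1}\frac{\sinh k(\tau'-y)}{k\cosh k\tau'}\cos kx\cos k\vartheta .
\]
For $x=\pi/2$ and $\vartheta=\pi$, the series is alternating with decreasing terms and starts with a negative one, unless $y=\tau'$. Hence $g<\tau'$ there for all $y$. By compactness there is $x_0\in(\pi/2,\pi)$ such that $g(x+iy,\vartheta)\le\tau'$ for all $x$ near $x_0$ and $\vartheta$ near $\pi$. For small $\beta$ this applies to all unused nodes.

Choose $x_n\to x_0$ with $n\varphi(x_n)/\pi\in\frac14+\Z$. Use the phase $2n\varphi/\pi$ on $[-x_n,x_n]$ and the phase $n\varphi/\pi$ on $[x_n,2\pi-x_n]$. Along a vertical side $\Real\varphi$ changes by $O(y^2)$, while $\Imag\varphi$ is comparable to $y$. So \eqref{eq:kernel} applies on all sides for large $n$. Since $\cos x\le\cos x_n<0$ on the second interval, the horizontal sides of both rectangles contribute $O(e^{-2n\tau'-c\beta n})$.

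On the vertical sides the maximum principle gives $\log|H|\le-\sum_{\vartheta\in\Theta_{2n}}g(\cdot,\vartheta)+p\tau'$. The points of $\Theta_{2n}$ have the limit density $(1-\beta\cos\vartheta)/\pi$. Truncating the logarithmic singularity of $g$, we find uniformly in $y$ that
\[
\frac1{2n}\sum_{\vartheta\in\Theta_{2n}}g(x_n+iy,\vartheta)\ge\tau'-y+\beta|\cos x_0|\frac{\sinh(\tau'-y)}{\cosh\tau'}-o(1).
\]
Adding $\Imag\varphi(x_n+iy)$ to the right-hand side gives $\tau'+\beta|\cos x_0|\tanh\tau'\cosh y-o(1)$. The integrand on this side is therefore $O(e^{-(2n-p)\tau'-c\beta n})$. The other vertical sides are symmetric to it, and \eqref{eq:goal} follows.
\end{proof}

\section{Fractional powers with unbounded spectrum}\label{sec:half}

We now take $E=[1,\infty)$ and $f(z)=z^{-\alpha}$ with $0<\alpha<1$. Constants may depend on $\alpha$. By \eqref{eq:matrix}, $\eps_m$ governs the error bounds that hold for all Hermitian $A$ with $\lambda_{\min}(A)\ge1$. Under $x=1/z$ the problem becomes the approximation of $x^\alpha$ on $[0,1]$, where free poles need asymptotically $L^2/(4\pi^2\alpha)$ poles for the error $e^{-L}$ \cite{Stahl03}.

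\begin{theorem}\label{thm:half}
Let $0<\alpha<1$, $f(z)=z^{-\alpha}$ and $E=[1,\infty)$, and let $S_*$ be given by \eqref{eq:Sstar}. Every pole sequence in $\overline\C\setminus E$ satisfies
\[
\limsup_{L\to\infty}\frac{N(L)}{L^2}\ge\frac{S_*}{4\pi^2\alpha}.
\]
The sequence of negative poles defined in Section~\ref{sec:constr}, which depends on $\alpha$, satisfies
\[
N(L)\le\frac{S_*}{4\pi^2\alpha}L^2+O(L^{7/4}).
\]
Hence the largest possible value of $\liminf_{m\to\infty}m^{-1/2}\log(1/\eps_m)$ is $2\pi\sqrt{\alpha/S_*}$.
\end{theorem}

\begin{remark}\label{rem:S}
Let $S(y)=\sum_{k\in\Z}2^ky/(1+2^ky)^2$. With $\omega=2\pi^2/\log2$, Poisson summation gives
\[
S(y)=\frac1{\log2}\Big(1+2\sum_{n\ge1}c_n\cos(2\pi n\log_2y)\Big),\qquad c_n=\frac{n\omega}{\sinh n\omega}.
\]
Since $c_1>\sum_{n\ge2}n^2c_n$, the derivative of $S$ vanishes only where $2\log_2y\in\Z$. Thus $S_*=\min S$, and the minimum is attained at $y=2^{k+1/2}$. The constant $S_*$ is strictly smaller than $1/\log2$, the corresponding factor in Theorem~\ref{thm:sharp}, although only by about $7\cdot10^{-11}$.
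\end{remark}

\subsection{Construction of the poles}\label{sec:constr}

Let $a_k=2^{k+1/2}$. For $k\in\Z$ and odd $j\ge1$ we take the pole
\begin{equation}\label{eq:poles}
-\exp(s_{j,k}),\qquad s_{j,k}=2\pi\sqrt{\frac j{\alpha a_k}},\qquad\text{with priority }\ \alpha s_{j,k}(1+a_{k-1}).
\end{equation}
For integers $l\ge0$ and $\nu\ge1$ we also take a copy of the pole $-2^l$, with priority $\max\{\nu/2,(l/2)^{4/3}\}$. All poles are listed in order of increasing priority, with ties broken arbitrarily.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:half}]
The priority in \eqref{eq:poles} is at most $L$ exactly when
\[
j\le\frac{2a_{k-1}}{(1+a_{k-1})^2}\cdot\frac{L^2}{4\pi^2\alpha}.
\]
Only $O(\log L)$ values of $k$ admit such a $j$. Counting odd $j$ and adding the poles $-2^l$, we find at most $S_*L^2/(4\pi^2\alpha)+O(L^{7/4})$ poles of priority at most $L$.

Let $L$ be large, and put $d=L^{1/2}$ and $X=L^{3/4}$. It suffices to reach the error $e^{-L+O(X)}$ with poles of priority at most $L+O(X)$. For $z\ge1$, write
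\[
z^{-\alpha}=\int_\R I_v\de v,\qquad I_v=\int_\R F(s)\frac{e^{-(s-v)^2}}{\sqrt\pi}\de s,\qquad F(s)=\frac{\sin\pi\alpha}\pi\,\frac{e^{(1-\alpha)s}}{z+e^s}.
\]
Here $\int_\R F\le1$, and $|F(x+iy)|\le e^{-\alpha x}/\cos(y/2)$ for $|y|<\pi$. In particular $I_v\le Ce^{-\alpha v}$, so we may drop the range $v>(L-X)/\alpha$.

The range $v<X$ gives $\int_\R FW$ with a weight $0\le W\le1$, where $W(s)\le e^{-L}$ for $s\ge X+d$. We drop this tail as well. Every remaining $u=e^s$ lies in $[0,1]$, in which case we put $l=0$, or in some $[2^{l-1},2^l]$ with $1\le l\le2X$. Expand $1/(z+u)$ in a geometric series with ratio $(2^l-u)/(z+2^l)\in[0,1/2]$ and keep $\lfloor2L\rfloor$ terms. The relative error is at most $e^{-L}$, and the poles used have priority at most $L$.

Finally, let $X\le v\le(L-X)/\alpha$. Let $k$ be the smallest integer with $\alpha a_kv\ge L-\alpha v$, and put $\phi(s)=\alpha a_ks^2/(4\pi^2)$. Since $\phi'\ge1$ on $[v-d-1,\infty)$, there are points
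\[
x_1\in[v-d-1,v-d],\qquad x_2\in[v+d,v+d+1]
\]
at which $\phi\in\frac12+\Z$. We approximate $I_v$ by the sum in \eqref{eq:trap}. Each node is some $s_{j,k'}$ with $k'\le k$. By the choice of $k$ we have $\alpha v(1+a_{k-1})<L$, so the priority of the node is at most $L(1+(d+1)/X)=L+O(X)$.

Take $y_0=\pi-1/L$. Along a vertical side the change in $\Real\phi$ is $O(|\Imag\phi|/X)$, so \eqref{eq:kernel} applies. Because of the Gaussian factor, the vertical sides and the part of $I_v$ outside $[x_1,x_2]$ contribute $O(Le^{-L})$. On the horizontal sides, $|F|\le CLe^{-\alpha v+d}$ and
\[
2\pi|\Imag\phi|=\alpha a_k\,\frac{y_0}\pi\,\Real s\ge L-\alpha v-O(X).
\]
The error in $I_v$ is therefore $e^{-L+O(X)}$, uniformly in $v$ and $z$. Integrating over $v$ completes the proof.
\end{proof}

\subsection{A local lower bound}\label{sec:local}

Fix a pole sequence with $N(L)<\infty$ for all $L$. Infinite poles cannot occur in an approximant that is bounded on $E$, so we omit them from all sums and products.

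The map $z=1+e^s$, $s=x+iy$, takes the strip $0<y<2\pi$ onto $\C\setminus E$. Let $x_j+iy_j$ be the preimage of $\xi_j$. Let $b_j$ map the strip conformally onto the unit disk and vanish at this point, and put $g_j=-\log|b_j|$.

For $|\beta|<1/2$, the function $G_\beta(y)=\int_\R e^{\beta(x-x_j)}g_j(x+iy)\de x$ solves $-G''-\beta^2G=2\pi\delta_{y_j}$, with zero values at $0$ and $2\pi$. Writing $y_-=\min(y,y_j)$ and $y_+=\max(y,y_j)$, we get
\begin{equation}\label{eq:moments}
G_0(y)=y_-(2\pi-y_+),\qquad G_{\pm1/4}(y)=8\pi\sin\frac{y_-}4\sin\frac{2\pi-y_+}4\le\frac\pi2G_0(y).
\end{equation}
Fix a smooth $\chi_0\ge0$ with support in $(0,1)$ and integral $1$. For $D\ge1$ put
\[
\chi(v)=\frac1D\chi_0\Big(\frac vD\Big),\qquad
\widetilde\chi(v)=\chi(v)+\pi\sup_{u\in\R}e^{-|u|/4}|\chi(v+u)-\chi(v)|.
\]
The supremum is $O(D^{-2}e^{-\dist(v,[0,D])/8})$, so $\int_\R\widetilde\chi=1+O(1/D)$. By \eqref{eq:moments},
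\[
\int_\R\chi(x-X)g_j(x+iy)\de x\le\widetilde\chi(x_j-X)G_0(y).
\]
Since $G_0(y)+G_0(2\pi-y)\le2\pi y$, it follows that
\begin{equation}\label{eq:localgreen}
\frac12\int_\R\chi(x-X)\big[g_j(x+iy)+g_j(x+i(2\pi-y))\big]\de x\le\pi y\,\widetilde\chi(x_j-X).
\end{equation}
This replaces \eqref{eq:green}. Near $x=X$, an absolute error $e^{-\alpha X-\ell}$ is a relative error of order $e^{-\ell}$. We therefore count the poles near $X$ by
\[
M_X(\ell)=\pi^2\sum_{j\le N(\alpha X+\ell)}\widetilde\chi(x_j-X).
\]

\begin{lemma}\label{lem:local}
Let $\delta>0$ and let $I\subset(0,\infty)$ be a compact interval. There are $D$ and $X_0$ such that $\int_\R\widetilde\chi\le1+\delta$ and
\[
\int_\Lambda^{2\Lambda}\frac{M_X(\ell)}{\ell^2}\de\ell\ge\frac{1-\delta}2
\qquad\text{whenever }X\ge X_0\text{ and }\frac\Lambda{\alpha X}\in I .
\]
\end{lemma}
\begin{proof}
Fix $K$ and $D$ for the moment, and put $t_k=2^{k/K}$ and $\lambda=\Lambda/t_1$. Let $r_k$ be a best approximant with $N(\alpha X+\lambda t_k)$ poles, and let $B_k$ be the product of the corresponding $b_j$. By the maximum principle, in the whole strip,
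\begin{equation}\label{eq:maxp}
|B_kr_k|\le2,\qquad|B_{k+1}(r_{k+1}-r_k)|\le2e^{-\alpha X-\lambda t_k}.
\end{equation}
For $x>0$, the functions $f_+(s)=e^{-\alpha s}(1+e^{-s})^{-\alpha}$ and $f_-=e^{2\pi i\alpha}f_+$ continue $f$ from the lines $y=0$ and $y=2\pi$, respectively. On the rectangle $X\le x\le X+D$ we have $1/|f_\pm|\le C_De^{\alpha X}$. Define
\[
\Phi_k^\pm=\frac{2B_k\,(1-r_k/f_\pm)}{|1-e^{2\pi i\alpha}|},\qquad y^+(t)=\pi(2-t),\qquad y^-(t)=\pi t,
\]
and, for $0\le t\le2$,
\[
J_k(t)=\frac12\sum_\pm\int_\R\chi(x-X)\log^+\big(e^{\lambda t}|\Phi_k^\pm(x+iy^\pm(t))|\big)\de x .
\]
We check the hypotheses of Lemma~\ref{lem:sum} with $M=M_X$. Condition (c) holds with $\eta=C_D$, since $f_\pm=f$ for $t=2$. Condition (b) with $\eta=C_D$ follows from \eqref{eq:maxp} and \eqref{eq:localgreen}, as in the proof of Theorem~\ref{thm:lower}.

For (a), each $\log^+$ term is a subharmonic function of $s$, with values between $0$ and $\alpha X+2\lambda+C_D$. Integrating by parts twice in $x$ gives, in the sense of distributions,
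\[
J_k''\ge-\eta_0,\qquad\eta_0=C(X+\lambda)/D^2+C_D,
\]
with $C$ independent of $D$. Hence $(J_k(t)-J_k(0))/t+\eta_0t/2$ is nondecreasing.

At $t=0$ we have $1-r_k/f_\pm=1-e^{\pm2\pi i\alpha}+O(C_De^{-\lambda})$. For large $X$ this function has a bounded continuous argument, and $3/2\le|\Phi_k^\pm|\le3$. Thus $0\le J_k(0)\le\log3$, and $\log^+$ equals $\log$ for $t$ near $0$. By the Cauchy--Riemann equations and one integration by parts, the factors $1-r_k/f_\pm$ contribute $O(1)$ to $J_k'(0)$. The contribution of $B_k$ is bounded by \eqref{eq:localgreen}, which gives
\[
J_k'(0)\ge\lambda-M_X(\lambda t_k)-C .
\]
Together with the monotonicity above, this proves (a) with $\eta=\eta_0+C$.

Lemma~\ref{lem:sum} now applies with $\eta=C(X+\lambda)/D^2+C_D$. The ratio $X/\lambda$ is bounded in terms of $I$. The claim follows by taking first $K$, then $D$, and then $X_0$ large enough.
\end{proof}

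\subsection{Combining the local bounds}

The constant $S_*$ arises from averaging Lemma~\ref{lem:local} over $\Lambda$ with a suitable measure.

\begin{lemma}\label{lem:dual}
There is a positive measure $\sigma$ on $(0,\infty)$ of total mass $S_*$ such that every nondecreasing function $M\ge0$ satisfies
\[
\int_0^\infty\Big(\int_\lambda^{2\lambda}\frac{M(\ell)}{\ell^2}\de\ell\Big)\de\sigma(\lambda)\le2\int_0^\infty\frac{M(\ell)}{(1+\ell)^3}\de\ell .
\]
\end{lemma}
\begin{proof}
The function $h(y)=y^2/(1+y)^2$ is convex on $[0,1/2]$ and concave on $[1/2,\infty)$. Put
\[
\Psi_1(y)=\sum_{j\ge0}2^jh(2^{-j}y),\qquad\Psi_2(y)=S_*y-\sum_{j\ge1}2^{-j}h(2^jy).
\]
Then $\Psi_1$ is convex on $[0,1/2]$, $\Psi_2$ is convex on $[1/4,\infty)$, and both satisfy $\Psi_i(y)-2\Psi_i(y/2)=h(y)$. By Remark~\ref{rem:S}, the difference $\Psi_1(y)-\Psi_2(y)=y(S(y)-S_*)$ is nonnegative and has a double zero at $y_*=2^{-3/2}\in(1/4,1/2)$.

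Let $\Psi=\Psi_1$ on $[0,y_*]$ and $\Psi=\Psi_2$ on $[y_*,\infty)$. This function is convex, and
\[
\Psi(0)=\Psi'(0)=0,\qquad\Psi'(\infty)=S_*,\qquad\Psi(y)-2\Psi(y/2)\le h(y).
\]
Hence $\Psi(y)=\int(y-\frac1{2\lambda})_+\de\sigma(\lambda)$ for a positive measure $\sigma$ of mass $S_*$.

If $M$ is the indicator function of $(1/y,\infty)$, the inner integral in the claim equals $(y-\frac1{2\lambda})_+-(y-\frac1\lambda)_+$. The two sides of the claim are then $\Psi(y)-2\Psi(y/2)$ and $h(y)$. The general case follows by superposition and monotone convergence.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:half}]
Suppose that $N(L)\le cL^2$ for large $L$. Fix $\delta$ and $I$, and take $D$ and $X_0$ from Lemma~\ref{lem:local}. Let $T$ be large and put $L_T=\alpha T(1+2\max I)$. For $X_0\le X\le T$, define
\[
M_X^T(\ell)=M_X\big(\min(\ell,L_T-\alpha X)\big).
\]
This truncation does not change the integrals in Lemma~\ref{lem:local}. Applying Lemma~\ref{lem:dual} to $\ell\mapsto M_X^T(\alpha X\ell)$ gives
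\[
\int_0^\infty\frac{M_X^T(\ell)}{(\alpha X+\ell)^3}\de\ell\ge\frac{(1-\delta)\,\sigma(I)}{4\alpha X}.
\]
Substitute $L=\alpha X+\ell$, integrate over $X_0\le X\le T$, and use $\int_\R\widetilde\chi\le1+\delta$. We obtain
\[
\frac{(1-\delta)\,\sigma(I)}{4\alpha}\log\frac T{X_0}
\le\pi^2(1+\delta)\int_{\alpha X_0}^\infty\frac{N(\min(L,L_T))}{L^3}\de L
\le\pi^2(1+\delta)\,c\log T+O(1).
\]
Let $T\to\infty$, and then let $\delta\to0$ and $I$ exhaust $(0,\infty)$. This gives $c\ge S_*/(4\pi^2\alpha)$. The last statement of the theorem follows because $\eps_m\le e^{-L}$ is equivalent to $N(L)\le m$.
\end{proof}

\section{Conclusions}\label{sec:concl}

Nested poles can retain part of the cancellation that makes best rational approximation fast, but not all of it. For $z^{-\alpha}$, $0<\alpha<1$, on $[1,\infty)$, the asymptotic price of nestedness is exactly the factor $S_*$ in the number of shifted systems, and complex poles do not lower it. On the compact sets considered here, \eqref{eq:window} restricts all paired sequences for all Cauchy--Stieltjes functions satisfying \eqref{eq:szego}. Its constant is attained for $z^{-1/2}$.

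All results concern worst-case errors in exact arithmetic, and the extremal matrix in \eqref{eq:matrix} may depend on $m$. We have not determined the best deterministic exponent for $z^{-1/2}$ on a fixed compact set; Theorems~\ref{thm:lower} and~\ref{thm:det} place it in $(\tau,\tau\log4]$. We also leave open whether Theorem~\ref{thm:lower} holds for general $f$ without pairing, and for which other functions it is sharp.

\end{document}
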